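# A RATE–DISTORTION LIMIT FOR CLASSIFICATION OF COMPONENTS OF A MIXTURE BY A LINEAR INDEX

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Bayes empirical classifier that projects a sample of size $N$ from a mixture with varying concentrations to the direction $\hat b$ with the least kernel estimate of the probability of error. The bandwidth satisfies $\sigma_N\to0$ and $N\sigma_N\to\infty$, and the dimension $d$ may grow so that $d\ln(1/\sigma_N)/N\to\kappa<\infty$. We assume that the weights are bounded and that the components are tight and $L_1$-continuous, uniformly over directions and over $N$. It is proved that $\hat b$ asymptotically minimizes a conditional distortion–rate function at rate $\kappa$. The classifier is consistent if $\kappa=0$ and, under two nondegeneracy conditions, inconsistent if $\kappa>0$. For a symmetric two-component design and $\kappa$ below an entropy threshold, we find its true probability of error explicitly. For labelled samples in this design, again below an entropy threshold, we find the exact worst-case Bayes error of the selected direction.

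2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62G07, 94A34.

*Key words and phrases.* Bayes empirical classifier, mixture with varying concentrations, projection pursuit, growing dimension, rate–distortion function.

## 1. INTRODUCTION

Individuals with many characteristics are often classified by a single linear combination of them. The same data then serve twice, to choose the combination and to build the classifier. We determine what this costs in the following setting.

The learning sample consists of independent vectors $\xi_1,\dots,\xi_N\in\mathbf R^d$. Individual $j$ comes from class $k\in\{1,\dots,M\}$ with a known probability $w_j^k$, and class $k$ has an unknown density $h_k$. Hence $\xi_j$ has the density $\sum_kw_j^kh_k$. A labelled sample is the special case $w_j^k\in\{0,1\}$.

Sugakova [1] proposed to build kernel estimators of the projected components in every direction and to keep the direction whose estimated Bayes error is least. The theorem of [1] states that the error of this classifier approaches the least error attainable with a linear index. It assumes, among other things, a fixed dimension, bounded derivatives of the $h_k$, and a bandwidth with $N^{1/4}\sigma_N\to\infty$. For $d=1$ and two smooth components, the precise rate is found in [2].

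The choice of a projection in growing dimension has been studied mainly for Gaussian characteristics. Bickel, Kur, and Nadler [3] showed that all projections of a standard Gaussian sample are close to the normal law in the Kolmogorov distance if $d=o(N)$, and that this fails if $d$ is proportional to $N$. The work closest to ours is that of Montanari and Zhou [4], in the proportional regime. Their outer bound for the attainable projections, which also has a version with labels, contains the entropy radius $(d/N)\ln(C/\varepsilon)$ at resolution $\varepsilon$. Their inner bound uses the second moment method. The two bounds do not coincide in general. The projections and errors attainable by certain classes of efficient algorithms are described in [5, 6]. A connection between nonmonotone perceptrons and Shannon's rate–distortion function was found by the replica method in [7], for binary weights and for labels independent of the inputs.

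In this paper we find how far the theorem of [1] extends to growing dimension. Under the regularity and nondegeneracy conditions of Section 3, the boundary is $d\ln(1/\sigma_N)\asymp N$. It lies inside the region $d=o(N)$, where all projected empirical distribution functions are still accurate. On this boundary we prove matching upper and lower bounds for the minimal estimated error, without Gaussian assumptions and with informative classes. For two symmetric classes and rates below an entropy threshold, we deduce the true error of the classifier. For labelled samples we also give a sharp bound for the quality of the selected direction, with an example in which that direction is almost orthogonal to the best one. We know of no earlier exact results for these quantities.

The proofs adapt Shannon's covering argument (see [8, Chapter 10]) in the conditional setting of Gray [9]. The second moment method is used for perceptrons in [10]. The idea of amplifying a second moment bound by concentration is due to Frieze [11].

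## 2. SETTING OF THE PROBLEM

The number $M\ge2$, the probabilities $p_1,\dots,p_M$ of the classes for a new individual, and the kernel $K$ are fixed. The kernel is an arbitrary probability density on $\mathbf R$. The dimension $d$, the densities $h_k$, the concentrations, and the bandwidth $\sigma=\sigma_N$ may depend on $N$.

A direction is a unit vector $b\in\mathbf R^d$. Let $\eta_k$ have the density $h_k$, let $u_k(b,\cdot)$ be the density of $b\cdot\eta_k$, and put $S_j(b)=b\cdot\xi_j$. We write $\chi$ for an indicator. As in [1], we take nonrandom weights with

$$\frac1N\sum_{j=1}^Na_j^iw_j^k=\chi\{i=k\}\tag{1}$$

and form the estimators

$$\hat u_k(b,x)=\frac1{N\sigma}\sum_{j=1}^Na_j^kK\Big(\frac{x-S_j(b)}\sigma\Big).$$

A *randomized rule* is a measurable map $\theta=(\theta_1,\dots,\theta_M)$ from $\mathbf R$ to the probability simplex. Its probability of error in the direction $b$ is

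$$L(b,\theta)=1-\sum_{z=1}^M\int\theta_z(x)\,p_zu_z(b,x)\,dx .$$

A rule $g:\mathbf R\to\{1,\dots,M\}$ is the special case $\theta_z=\chi\{g=z\}$. Put

$$L^*(b)=1-\int\max_kp_ku_k(b,x)\,dx,\qquad \hat L(b)=1-\int\max_kp_k\hat u_k(b,x)\,dx .$$

Both functions are continuous in $b$. The least error among linear indices is $L_N^*=\min_bL^*(b)$. The procedure of [1] is

$$\hat b\in\arg\min_b\hat L(b),\qquad \hat g(x)\in\arg\max_kp_k\hat u_k(\hat b,x),$$

with ties resolved in any measurable way. Its conditional probability of error given the sample is $L_N=L(\hat b,\hat g)$. We call the procedure *consistent* if $L_N-L_N^*\to0$ in probability.

Put $c_j(z)=p_za_j^z$ and

$$T(b,g)=\frac1N\sum_{j=1}^N\int K(y)\,c_j\big(g(S_j(b)+\sigma y)\big)\,dy .$$

Then $1-\hat L(b)=\max_gT(b,g)$ and $1-\hat L(\hat b)=T(\hat b,\hat g)$.

To describe the limit, we introduce auxiliary random variables independent of the sample. Let $J$ be uniform on $\{1,\dots,N\}$, let $\mathsf P\{\nu=k\mid J\}=w_J^k$, and let $\xi$ have the density $h_\nu$ given $(J,\nu)$. Put $S=S(b)=b\cdot\xi$ and denote its density by $f(b,\cdot)$. By (1),

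$$\mathsf E\big(c_J(z)\mid S=x\big)=p_zu_z(b,x)/f(b,x).\tag{2}$$

Define the conditional distortion–rate function

$$D(b,r)=\inf\big\{1-\mathsf Ec_J(Z):\ I(J;Z\mid S)\le r\big\},\qquad r\ge0 .$$

The infimum is over all conditional laws of $Z\in\{1,\dots,M\}$ given $(J,S)$. Mutual information $I$ and entropy $H$ are measured in nats, and $H(x)$ for a number $x$ is the binary entropy. Functions of $b$ are always computed for nonrandom $b$ before $\hat b$ is substituted.

## 3. MAIN RESULTS

We use the following conditions, in which $A$, $\beta$, and $\omega$ do not depend on $N$.

(i) $|a_j^k|\le A$ for all $j,k$.

(ii) $\mathsf P\{|b\cdot\eta_k|\ge R\}\le\beta(R)$ for all $b,k,R$, where $\beta(R)\to0$ as $R\to\infty$.

(iii) $\int|h_k(x+v)-h_k(x)|\,dx\le\omega(|v|)$ for all $v\in\mathbf R^d$ and all $k$, where $\omega\le2$ is nondecreasing and $\omega(0+)=0$.

(iv) $\sigma\to0$ and $N\sigma\to\infty$.

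(v) $d\ln(1/\sigma)/N\to\kappa\in[0,\infty)$.

Conditions (ii) and (iii) hold for arbitrary fixed densities in a fixed dimension. In growing dimension they hold, for example, for Gaussian components with bounded mean vectors and with covariance eigenvalues bounded away from $0$ and $\infty$. Note that (iv) and (v) imply $d=o(N)$. Put $D_N^*=\inf_bD(b,\kappa)$.

**Theorem 3.1.** *Under conditions (i)–(v),*

$$\hat L(\hat b)-D_N^*\to0\quad\text{and}\quad D(\hat b,\kappa)-D_N^*\to0\quad\text{in probability.}$$

For the next result we need two nondegeneracy conditions. Put $D_N^0=1-N^{-1}\sum_j\max_zc_j(z)$. Let $\Delta(b,x)$ be the difference between the two largest of the $M$ numbers in (2).

(vi) $\liminf_N(L_N^*-D_N^0)>0$.

(vii) For every $\varepsilon>0$ there is $\alpha>0$ such that $\mathsf P\{\Delta(b,S)\le\alpha\}\le\varepsilon$ for all $N$ and all $b$ with $L^*(b)\le L_N^*+\alpha$.

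By (1) we have $N^{-1}\sum_{j,k}w_j^kc_j(k)=1$, so $D_N^0\le0$. Thus (vi) holds whenever $\liminf L_N^*>0$. Condition (vii) says that nearly best directions rarely produce ties between classes.

**Theorem 3.2.** *Let (i)–(v) hold. If $\kappa=0$, the procedure is consistent. If $\kappa>0$ and (vi), (vii) hold, then there is $c>0$ such that $\mathsf P\{L_N\ge L_N^*+c\}\to1$.*

The limits are explicit in the following *symmetric design*. Let $M=2$, $p_1=p_2=1/2$, and let $N$ be even. Take $y_j=\pm1$ with $\sum_jy_j=0$, fix $\gamma\in(0,1]$, and put

$$w_j^{1,2}=(1\pm\gamma y_j)/2,\qquad a_j^{1,2}=1\pm y_j/\gamma .$$

These are the weights used in [1], and $\gamma=1$ gives a labelled sample. Put $Y=y_J$ and

$$m=m(b)=\mathsf E(Y\mid S)=\gamma\,\frac{u_1(b,S)-u_2(b,S)}{u_1(b,S)+u_2(b,S)},\qquad \mathcal I(x)=\ln2-H\Big(\frac{1+x}2\Big).$$

Then $L^*(b)=\frac12-\frac1{2\gamma}\mathsf E|m|$. Let $t=t(b)$ be the largest number in $[0,1]$ such that

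$$\mathsf E\big(\mathcal I(t)-\mathcal I(m)\big)_+\le\kappa .\tag{3}$$

**Theorem 3.3.** *In the symmetric design with $\kappa>0$,*

$$D(b,\kappa)=\frac12-\frac1{2\gamma}\mathsf E\max(t,|m|).\tag{4}$$

*If (ii)–(v) hold and $0<\kappa<\liminf_N\inf_bH(Y\mid S(b))$, then $L_N-L^+(\hat b,\kappa)\to0$ in probability, where*

$$L^+(b,\kappa)=\frac12-\frac1{2\gamma}\mathsf E\frac{m^2}{\max(t,|m|)} .\tag{5}$$

**Corollary 3.1.** *In the symmetric design, let $h_{1,2}$ be normal with identity covariance and means $\pm\mu b^*$, where $|b^*|=1$ and $\mu>0$ is fixed. Let (iv), (v) hold with $0<\kappa<H(Y\mid S(b^*))$. Then*

$$|\hat b\cdot b^*|\to1\quad\text{and}\quad L_N\to L^+(b^*,\kappa)>L^*(b^*)\quad\text{in probability.}$$

*With $q=e^{-\mu^2/2}/(\sqrt{2\pi}\,\gamma\mu)$,*

$$L^+(b^*,\kappa)-L^*(b^*)\sim\frac q{6\gamma}\Big(\frac{3\kappa}{2q}\Big)^{2/3}\quad\text{as }\kappa\to0 .$$

Here the direction is found correctly although the classifier is inconsistent. In general the direction can be wrong too. Put

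$$\Phi(e,x)=2e\big(\ln2-H(x/(2e))\big),\qquad 0\le x\le e\le1/2,$$

with $\Phi(0,0)=0$. For $0<L<1/2$ and $0<\kappa<H(L)$, define $\delta\in(0,L)$ and $\bar L\in(L,1/2)$ by

$$H(\delta)=H(L)-\kappa,\qquad \Phi(\bar L,\delta)=\kappa .$$

The existence and uniqueness of $\bar L$ are checked in the proof.

**Theorem 3.4.** *Consider the symmetric design with $\gamma=1$, and let (iv), (v) hold with $0<\kappa<H(L)$.*

(a) *If the densities satisfy (ii), (iii), and $L_N^*\le L$, then $\mathsf P\{L^*(\hat b)\le\bar L+\varepsilon\}\to1$ for every $\varepsilon>0$.*

(b) *For every $\varepsilon>0$ there are infinitely differentiable densities, defined for all $d\ge2$ and satisfying (ii), (iii), and $L_N^*\le L$, such that with probability tending to one*

$$L^*(\hat b)\ge\bar L-\varepsilon\quad\text{and}\quad|\hat b\cdot b^*|\le\varepsilon\ \text{ for every minimizer }b^*\text{ of }L^* .$$

As $\kappa\uparrow H(L)$, we have $\bar L\to H(L)/(2\ln2)$. For $L=0.01$ this limit is about $0.04$, and its ratio to $L$ is unbounded as $L\to0$.

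We begin the proofs with some consequences of the conditions. Write $\|\cdot\|$ for the $L_1$ norm. By (iii), a shift by $y$ changes $u_k(b,\cdot)$ by at most $\omega(|y|)$ in this norm. Let $\Pi_\tau$ replace a function by its averages over the cells $[i\tau,(i+1)\tau)$, $i\in\mathbf Z$. For all $\tau,R>0$ and every interval $B$,

$$\|u_k(b,\cdot)-\Pi_\tau u_k(b,\cdot)\|\le2\omega(\tau),\qquad \mathsf P\{b\cdot\eta_k\in B\}\le2\omega(\tau)+|B|/\tau,\tag{6}$$

$$\|u_k(b,\cdot)-u_k(b',\cdot)\|\le2\omega(\tau)+2\beta(R)+2R|b-b'|/\tau .\tag{7}$$

The second bound in (6) follows from the first, since $\Pi_\tau u_k\le1/\tau$. To obtain (7), convolve both densities with the uniform density on $[0,\tau]$ and apply (ii) in the direction of $b-b'$. The same bounds hold for mixtures of the components.

Next, for uniformly bounded nonrandom numbers $\alpha_j$,

$$\sup_{b,B}\Big|\frac1N\sum_j\alpha_j\big(\chi\{S_j(b)\in B\}-\mathsf P\{S_j(b)\in B\}\big)\Big|\to0\quad\text{in probability},\tag{8}$$

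where $B$ ranges over all intervals, bounded or not. Indeed, intersections of two half-spaces cut out at most $s_N=(eN/(d+1))^{2(d+1)}$ subsets of $N\ge d+1$ points. Symmetrization and the maximal inequality for Rademacher sums [12] bound the expectation of the supremum by $2\max_j|\alpha_j|\sqrt{2\ln(2s_N)/N}$. This tends to zero because $d=o(N)$.

Put $V(b,r)=1-D(b,r)$ and, for $\lambda\ge0$,

$$\Psi_\lambda(b,\theta)=\mathsf E\ln\sum_z\theta_z(S)e^{\lambda c_J(z)} .$$

**Lemma 3.1.** *Under (i), the function $V(b,\cdot)$ is concave and nondecreasing, and $|V|\le A$. It equals $1-L^*(b)$ at $r=0$ and $1-D_N^0$ for $r\ge\ln M$. Moreover,*

$$V(b,r+\varepsilon)\le V(b,r)+A\sqrt{2\varepsilon},\qquad \Psi_\lambda(b,\theta)\le\sup_{r\ge0}\big(\lambda V(b,r)-r\big).\tag{9}$$

*If $\theta(S)$ is the conditional law of $Z$ given $S$, then*

$$\lambda\,\mathsf Ec_J(Z)\le I(J;Z\mid S)+\Psi_\lambda(b,\theta).\tag{10}$$

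*Proof of Lemma 3.1.* Concavity holds because $I(J;Z\mid S)$ is convex in the conditional law of $Z$ given $(J,S)$. The constraint is void for $r\ge\ln M$.

Let $Z$ have the conditional law $\theta(S)$ given $S$. Let $Z'$ have the same conditional law and be conditionally independent of $J$. By (2), $\mathsf Ec_J(Z')=1-L(b,\theta)$. Pinsker's inequality gives

$$|\mathsf Ec_J(Z)-\mathsf Ec_J(Z')|\le A\sqrt{2I(J;Z\mid S)}.$$

This yields the value at $r=0$ and the first bound in (9) for $r=0$. Concavity extends the bound to all $r$.

Finally, use the variational formula

$$\ln\sum_z\theta_ze^{x_z}=\max_q\Big(\sum_zq_zx_z-\sum_zq_z\ln\frac{q_z}{\theta_z}\Big),$$

where $q$ ranges over probability vectors. Taking for $q$ the law of $Z$ given $(J,S)$ proves (10). For an arbitrary rule $\theta$, let $Z$ have the maximizing conditional law $q$. The mean divergence of $q$ from $\theta(S)$ is at least $I(J;Z\mid S)$, which proves the second bound in (9). $\square$

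The next lemma links the estimated error of every rule to its true error.

**Lemma 3.2.** *Let (i)–(v) hold and let $\varepsilon,\Lambda>0$. With probability tending to one, for every direction $b$ and every rule $g$ there is a randomized rule $\theta$ such that $|L(b,g)-L(b,\theta)|\le\varepsilon$ and*

$$\lambda T(b,g)\le\kappa+\Psi_\lambda(b,\theta)+\varepsilon\qquad\text{for all }0\le\lambda\le\Lambda .$$

*Proof of Lemma 3.2.* It suffices to obtain errors $C\varepsilon$, where $C$ denotes constants depending only on $A$ and $\Lambda$. Both sides of the last inequality are $A$-Lipschitz in $\lambda$, and our $\theta$ will not depend on $\lambda$. By passing to a finite grid, we may therefore fix $\lambda$. Choose $\tau$ with $\omega(\tau)\le\varepsilon$ and a multiple $R$ of $\tau$ with $\beta(R)\le\varepsilon$.

Associate with $g$ the randomized rule $G_z(x)=\int K(y)\chi\{g(x+\sigma y)=z\}\,dy$. Then

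$$T(b,g)=\tilde T(b,G):=\frac1N\sum_{j,z}c_j(z)G_z(S_j(b)),$$

and

$$|L(b,g)-L(b,G)|\le\int K(y)\,\omega(\sigma|y|)\,dy\to0 .\tag{11}$$

Translation of $K$ is continuous in $L_1$. Hence there is $\rho>0$, depending only on $K$ and $\varepsilon$, such that $|G(x)-G(x')|_1\le\varepsilon$ whenever $|x-x'|\le\rho\sigma$.

Cut $[-R,R)$ into $O(1/\sigma)$ intervals of length at most $\rho\sigma$. Let $\mathcal G$ consist of the randomized rules that are constant on these intervals, take values there in a fixed finite $\varepsilon$-net of the simplex, and equal $(1/M,\dots,1/M)$ outside $[-R,R)$. By (iv), $|\mathcal G|=e^{o(N)}$. Every $G$ is within $2\varepsilon$ of some $G'\in\mathcal G$ on $[-R,R)$.

Let $\mathcal B$ be a $(\rho\sigma/R)$-net of the sphere with

$$|\mathcal B|\le\big(3R/(\rho\sigma)\big)^d=e^{\kappa N+o(N)},$$

and let $b'\in\mathcal B$ be nearest to $b$. By (8), with probability tending to one, there are at most $2\varepsilon N$ indices $j$ with $|S_j(v)|\ge R$, simultaneously for all directions $v$. Applying this to the direction of $b-b'$ and then to $b'$ gives

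$$|\tilde T(b,G)-\tilde T(b',G')|\le C\varepsilon .\tag{12}$$

Put $\theta=\Pi_\tau G'$. Since $\Pi_\tau$ is self-adjoint, (6) gives $|L(b,G')-L(b,\theta)|\le2\varepsilon$. Together with (11) and (ii), this shows that $|L(b,g)-L(b,\theta)|\le C\varepsilon$.

For a probability vector $q$, put $\psi_j(q)=\ln\sum_zq_ze^{\lambda c_j(z)}$. Fix $(b',G')$ and consider the independent variables

$$X_j=\lambda\sum_zc_j(z)G'_z(S_j(b'))-\psi_j\big(\theta(S_j(b'))\big).$$

By convexity, $e^{X_j}\le r_j(S_j(b'))$, where

$$r_j(x)=\frac{\sum_zG'_z(x)e^{\lambda c_j(z)}}{\sum_z\theta_z(x)e^{\lambda c_j(z)}} .$$

We have $0\le r_j\le e^{2\Lambda A}$ and $\Pi_\tau r_j=1$. Thus (6) gives $\mathsf Ee^{X_j}\le1+C\varepsilon$. Markov's inequality and a union bound over $\mathcal B\times\mathcal G$ show that, with probability tending to one, all pairs $(b',G')$ satisfy

$$\lambda\tilde T(b',G')\le\kappa+C\varepsilon+\frac1N\sum_j\psi_j\big(\theta(S_j(b'))\big).\tag{13}$$

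The functions $\psi_j$ are bounded by $\Lambda A$ and are $e^{2\Lambda A}$-Lipschitz on the simplex. All our rules $\theta$ are constant on the same finitely many intervals, which do not depend on $N$. Apply (8) with $\alpha_j=\psi_j(q)$ for $q$ in a finite net of the simplex. It follows that, with probability tending to one, the last term of (13) is within $C\varepsilon$ of $\Psi_\lambda(b',\theta)$ for all $b'$ and $\theta$. Finally, $\Psi_\lambda(b',\theta)-\Psi_\lambda(b,\theta)\to0$ uniformly, by (7). Combining these estimates with (12) completes the proof. $\square$

The matching bound comes from small perturbations of a fixed direction.

**Lemma 3.3.** *Let (i)–(v) hold. For every sequence of nonrandom directions $b_0$ and every $\varepsilon>0$,*

$$\mathsf P\{\hat L(\hat b)\le D(b_0,\kappa)+\varepsilon\}\to1 .$$

*Proof of Lemma 3.3.* If $\kappa=0$, let $g$ be the Bayes rule for $b_0$. By (1) and (11), $\mathsf ET(b_0,g)=1-L^*(b_0)+o(1)$. The variance is at most $A^2/N$, and the assertion follows.

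Now let $\kappa>0$ and $\varepsilon<1$. Then $d\to\infty$, because $\ln(1/\sigma)\le\ln N$ for large $N$.

*Step 1. Reduction to finitely many cells.* Put $S=S(b_0)$. Choose $Z$ with $I(J;Z\mid S)\le\kappa$ and $\mathsf Ec_J(Z)\ge V(b_0,\kappa)-\varepsilon$. For $R$ a multiple of $\tau$, partition the line into the cells of length $\tau$ in $[-R,R)$ and one further cell, the complement of $[-R,R)$. Let $Q(x)$ be the cell containing $x$, and write $Q=Q(S)$. Since $J$ and $S$ are conditionally independent given $\nu$,

$$I(J;Z\mid Q)\le I(J;Z\mid S)+I(J;S\mid Q)\le\kappa+H(\nu\mid Q)-H(\nu\mid S).$$

By (6), the mean $\ell_1$ distance between the conditional laws of $\nu$ given $S$ and given $Q$ is at most $4\omega(\tau)+2\beta(R)$. Entropy is uniformly continuous on the simplex. We can therefore fix $\tau$ and $R$, independently of $N$, so that $I(J;Z\mid Q)\le(1+\varepsilon)\kappa$.

Put $\pi_j(i)=\mathsf P\{Q=i\mid J=j\}$ and

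$$q_j(z|i)=(1-\varepsilon)\mathsf P\{Z=z\mid J=j,Q=i\}+\frac\varepsilon M,$$

$$\theta(z|i)=(1-\varepsilon)\mathsf P\{Z=z\mid Q=i\}+\frac\varepsilon M .$$

Conditional laws on null events are chosen arbitrarily. The functions $\iota_j(i,z)=\ln(q_j(z|i)/\theta(z|i))$ are bounded in absolute value by $\ln(M/\varepsilon)$. Put $V_0=V(b_0,\kappa)-(1+2A)\varepsilon$. Convexity of the divergence and the bound $|c_j|\le A$ give

$$\frac1N\sum_{j,i,z}\pi_j(i)q_j(z|i)\,\iota_j(i,z)\le(1-\varepsilon^2)\kappa,\qquad \frac1N\sum_{j,i,z}\pi_j(i)q_j(z|i)\,c_j(z)\ge V_0 .\tag{14}$$

*Step 2. An oscillating rule and a family of directions.* Put $\ell=\ln(1/\sigma)$ and $s=\sigma\ell$. For every cell $i$, cut the circle $\mathbf R/s\mathbf Z$ into $M$ arcs of relative lengths $\theta(z|i)$. Let $\zeta(i,x)$ be the number of the arc containing $x\bmod s$, and put $g(x)=\zeta(Q(x),x)$.

Take a maximal $\sigma\ell^2$-separated subset of the ball of radius $1/(2\ell)$ in $b_0^\perp$. Lift it to the sphere by $y\mapsto y+\sqrt{1-|y|^2}\,b_0$. We get a $\sigma\ell^2$-separated set $\mathcal B$ of directions within distance $1/\ell$ of $b_0$, and a comparison of volumes gives

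$$|\mathcal B|\ge(2\sigma\ell^3)^{-(d-1)}=e^{\kappa N+o(N)} .$$

Put $Q_j=Q(S_j(b_0))$ and $Z_j(b)=\zeta(Q_j,S_j(b))$. All estimates below are uniform in $j$ and in distinct $b,b'\in\mathcal B$.

We claim that the law of

$$\big(Q_j,\ S_j(b)\bmod s,\ S_j(b')\bmod s\big)\tag{15}$$

is within $o(1)$ in total variation of the product of $\pi_j$ and two uniform laws.

The sine of the angle between $b$ and $b'$ is at least $\sigma\ell^2/2$. Hence there are vectors $v,v'$ of length at most $2/\ell$ such that

$$b\cdot v=b'\cdot v'=s,\qquad b\cdot v'=b'\cdot v=0 .$$

Let $U,U'$ be uniform on $[0,1]$, independent of each other and of $\xi_j$, and put $\tilde\xi=\xi_j+Uv+U'v'$. By (iii), the densities of $\tilde\xi$ and $\xi_j$ differ by at most $\omega(4/\ell)$ in $L_1$. The residues of $b\cdot\tilde\xi$ and $b'\cdot\tilde\xi$ modulo $s$ are exactly uniform, and they are independent of each other and of $\xi_j$. Also $Q(b_0\cdot\tilde\xi)=Q_j$ unless $S_j(b_0)$ lies within $4/\ell$ of an endpoint of a cell. That event has probability $o(1)$ by (6). This proves the claim.

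For fixed $y$, the inequality $g(S_j(b)+\sigma y)\ne Z_j(b)$ can occur in only two ways. The first is that $Q(S_j(b)+\sigma y)\ne Q_j$, which has probability $o(1)$ by (ii) and (6). The second is that $S_j(b)\bmod s$ lies within $\sigma|y|=o(s)$ of an endpoint of an arc, which has probability $o(1)$ by the claim. Dominated convergence gives

$$\mathsf E\Big|\int K(y)\,c_j\big(g(S_j(b)+\sigma y)\big)\,dy-c_j(Z_j(b))\Big|=o(1).\tag{16}$$

*Step 3. The second moment.* Put $\Sigma_b=\sum_j\iota_j(Q_j,Z_j(b))$ and

$$W_b=e^{\Sigma_b}\,\chi\big\{\Sigma_b\le(1-\varepsilon^2/2)\kappa N,\ \ T(b,g)\ge V_0-\varepsilon\big\}.$$

If (15) had the product law, then $e^{\iota_j(Q_j,Z_j(b))}$ and $e^{\iota_j(Q_j,Z_j(b))+\iota_j(Q_j,Z_j(b'))}$ would both have mean one. They are bounded, so their actual means are $1+o(1)$. By independence of the observations,

$$\mathsf Ee^{\Sigma_b}=e^{o(N)},\qquad \mathsf Ee^{\Sigma_b+\Sigma_{b'}}=e^{o(N)} .$$

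Consider the probability measure with density $e^{\Sigma_b}/\mathsf Ee^{\Sigma_b}$. Under it the observations remain independent, and $(Q_j,Z_j(b))$ has the law $\pi_j(i)q_j(z|i)+o(1)$. The new law of each observation has a uniformly bounded density with respect to the old one, so (16) remains true. By (14) and Chebyshev's inequality, the event in the definition of $W_b$ has probability $1-o(1)$ under this measure. Consequently,

$$\mathsf EW_b=e^{o(N)},\qquad \mathsf EW_bW_{b'}\le e^{o(N)},\qquad \mathsf EW_b^2\le e^{(1-\varepsilon^2/2)\kappa N+o(N)} .$$

The last bound is smaller than $|\mathcal B|$ for large $N$. With $T^*=\max_{b\in\mathcal B}T(b,g)$, the Cauchy–Schwarz inequality gives

$$\mathsf P\{T^*\ge V_0-\varepsilon\}\ge\frac{(\mathsf E\sum_bW_b)^2}{\mathsf E(\sum_bW_b)^2}\ge e^{-o(N)} .$$

Changing one observation changes $T^*$ by at most $2A/N$. The bounded differences inequality [12] therefore gives

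$$\mathsf P\{|T^*-\mathsf ET^*|\ge\varepsilon\}\le2e^{-N\varepsilon^2/(2A^2)} .$$

The last two bounds force $\mathsf ET^*\ge V_0-2\varepsilon$ for large $N$. Hence $1-\hat L(\hat b)\ge T^*\ge V_0-3\varepsilon$ with probability tending to one. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

*Proof of Theorem 3.1.* Lemma 3.3 gives $\hat L(\hat b)\le D_N^*+o_P(1)$.

Fix $\varepsilon\in(0,1)$. For a direction $b$, let $\mu_0\in[0,2A/\varepsilon]$ be the right derivative of $V(b,\cdot)$ at $\kappa+\varepsilon$. Put $\lambda=1/(\mu_0+\varepsilon)$, so that $\varepsilon/(2A+1)\le\lambda\le1/\varepsilon$. By (9) and concavity, every $\theta$ satisfies

$$\frac{\kappa+\Psi_\lambda(b,\theta)}\lambda\le(\mu_0+\varepsilon)\kappa+\sup_r\big(V(b,r)-\mu_0r\big)\le V(b,\kappa)+A\sqrt{2\varepsilon}+\varepsilon\kappa .$$

Apply Lemma 3.2 with $\Lambda=1/\varepsilon$ and accuracy $\varepsilon^2$. With probability tending to one, all $b$ satisfy

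$$\hat L(b)\ge D(b,\kappa)-A\sqrt{2\varepsilon}-(\kappa+2A+1)\varepsilon .$$

Therefore $D_N^*\le D(\hat b,\kappa)\le\hat L(\hat b)+o_P(1)\le D_N^*+o_P(1)$. $\square$

*Proof of Theorem 3.2.* Let $\kappa=0$. Hoeffding's lemma and (2) give

$$\Psi_\lambda(b,\theta)\le\lambda(1-L(b,\theta))+\lambda^2A^2/2 .$$

Lemma 3.2 with $\lambda=\sqrt\varepsilon$ and arbitrary $\varepsilon$ then yields $L_N\le\hat L(\hat b)+o_P(1)$. Since $D_N^*=L_N^*\le L_N$, consistency follows from Theorem 3.1.

Let $\kappa>0$. Concavity of $V$ at a best direction gives

$$L_N^*-D_N^*\ge\min(1,\kappa/\ln M)\,(L_N^*-D_N^0).$$

By (vi), the right-hand side is at least some $c_0>0$ for large $N$. Put $\lambda=4\kappa/c_0$. Choose $\varepsilon\in(0,1)$ with $(6e^{2\lambda A}+1)\varepsilon\le\lambda c_0/4$, take $\alpha\le1$ from (vii), and put $c=\alpha\varepsilon$.

Suppose that $L_N<L_N^*+c$ and that the event of Lemma 3.2 holds with accuracy $c$ and $\Lambda=\lambda$. Let $\theta$ correspond to $(\hat b,\hat g)$, let $g^*$ be the Bayes rule for $\hat b$, and put $e_0=\mathsf E(1-\theta_{g^*(S)}(S))$. We have $L^*(\hat b)\le L_N\le L_N^*+\alpha$. Hence (2) and (vii) give

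$$2c\ge L(\hat b,\theta)-L^*(\hat b)\ge\alpha(e_0-\varepsilon),$$

so $e_0\le3\varepsilon$. The Lipschitz bound for the functions $\psi_j$ now gives

$$\Psi_\lambda(\hat b,\theta)\le\lambda(1-L^*(\hat b))+6e^{2\lambda A}\varepsilon .$$

By Lemma 3.2 and the choice of the constants,

$$\hat L(\hat b)\ge L^*(\hat b)-c_0/2\ge D_N^*+c_0/2 .$$

By Theorem 3.1, the probability of this inequality tends to zero. $\square$

*Proof of Theorem 3.3.* Denote the classes by $z=\pm1$. Then $c_J(z)=\frac12+Yz/(2\gamma)$. For a randomized rule put $\vartheta=\theta_{+1}(S)-\theta_{-1}(S)$, so that

$$L(b,\theta)=\frac12-\frac1{2\gamma}\mathsf E\,m\vartheta .\tag{17}$$

Since $\kappa>0$, we have $t>0$. Put $\vartheta^*=m/\max(t,|m|)$.

Given $S$, take independent signs $Z$ and $X$ with means $\vartheta^*$ and $\max(t,|m|)$. Their product has mean $m$, so $Y=ZX$ defines a valid joint law of $(Y,Z)$ given $S$. Generate $Z$ from $(Y,S)$ according to this law. Then

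$$I(J;Z\mid S)=\mathsf E(\mathcal I(t)-\mathcal I(m))_+\le\kappa,\qquad \mathsf E\,YZ=\mathsf E\max(t,|m|).$$

Thus $D(b,\kappa)$ is at most the right-hand side of (4). If $t=1$, equality is clear.

Let $t<1$, so that (3) is an equality. Put $\lambda=2\gamma\operatorname{artanh}t$ and

$$\Gamma_m(x)=\frac{1+m}2\ln(1+x)+\frac{1-m}2\ln(1-x).$$

A direct calculation gives

$$\Psi_\lambda(b,\theta)=\frac\lambda2-\frac12\ln(1-t^2)+\mathsf E\,\Gamma_m(t\vartheta).\tag{18}$$

We have $\Gamma_m'(x)=(m-x)/(1-x^2)$ and $\Gamma_m''\le-1/4$. Hence the maximum of $\Gamma_m$ on $[-t,t]$ is attained at $t\vartheta^*$. Considering the cases $|m|\ge t$ and $|m|<t$, we find

$$\Gamma_m(t\vartheta^*)-\tfrac12\ln(1-t^2)=\max(t,|m|)\operatorname{artanh}t-(\mathcal I(t)-\mathcal I(m))_+ .$$

Therefore every $\theta$ satisfies

$$\kappa+\Psi_\lambda(b,\theta)\le\lambda\Big(\frac12+\frac1{2\gamma}\mathsf E\max(t,|m|)\Big)-\frac{t^2}8\,\mathsf E(\vartheta-\vartheta^*)^2 .\tag{19}$$

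Together with (10), this proves (4).

Under the assumption of the second part, (3) gives

$$\mathcal I(t)\le\kappa+\mathsf E\,\mathcal I(m)=\ln2+\kappa-H(Y\mid S).$$

So for large $N$ the number $t$ is bounded away from $1$, uniformly in $b$. It is also bounded away from $0$, since equality in (3) implies $\mathcal I(t)\ge\kappa$. In particular $\lambda$ is bounded.

Let $\theta$ correspond to $(\hat b,\hat g)$ in Lemma 3.2. By (19) and Theorem 3.1, with probability tending to one,

$$\frac{t^2}8\,\mathsf E(\vartheta-\vartheta^*)^2\le\lambda\big(\hat L(\hat b)-D(\hat b,\kappa)\big)+\varepsilon\le2\varepsilon .$$

Now (17) gives $|L_N-L^+(\hat b,\kappa)|\le\varepsilon+2\sqrt\varepsilon/(\gamma t)$, and $\varepsilon$ is arbitrary. $\square$

*Remark 3.1.* The left-hand side of (3) is continuous in $t$ and strictly increasing where it is positive. Hence, for fixed $\kappa>0$, the number $t$ and the expressions (4) and (5) are continuous under weak convergence of the law of $m$.

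*Proof of Corollary 3.1.* The statistic $S(b^*)$ is sufficient for $Y$. Thus $m(b)=\mathsf E(m(b^*)\mid S(b))$, and $H(Y\mid S(b))$ is least at $b^*$. The law of $m(b)$ depends only on $|b\cdot b^*|$, and it does so continuously.

Fix $t=t(b^*)$ and the corresponding $\lambda$, and put $\Gamma^*(m)=\max_{|x|\le t}\Gamma_m(x)$. This function is convex. It equals $\mathcal I$ on $[-t,t]$, so it is strictly convex there. Formulas (10) and (18), with this $t$, give an upper bound for $\lambda V(b,\kappa)$ that is an equality at $b^*$. Hence

$$\lambda\big(D(b,\kappa)-D(b^*,\kappa)\big)\ge\mathsf E\,\Gamma^*(m(b^*))-\mathsf E\,\Gamma^*(m(b)).$$

The right-hand side is a continuous function of $|b\cdot b^*|$ that does not depend on $N$. If $|b\cdot b^*|<1$, the conditional law of $m(b^*)=\gamma\tanh(\mu S(b^*))$ given $S(b)$ has support $[-\gamma,\gamma]$. So the right-hand side is positive by Jensen's inequality.

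Theorem 3.1 now gives $|\hat b\cdot b^*|\to1$. The limit of $L_N$ follows from Theorem 3.3 and Remark 3.1. It exceeds $L^*(b^*)$ because $\mathsf P\{0<|m|<t\}>0$.

Finally, $m(b^*)$ has a density that is continuous at zero and equals $q$ there, and $\mathcal I(x)\sim x^2/2$ as $x\to0$. As $\kappa\to0$, we obtain $\kappa\sim\frac23qt^3$ and

$$L^+(b^*,\kappa)-L^*(b^*)=\frac1{2\gamma}\mathsf E\,|m|\Big(1-\frac{|m|}t\Big)_+\sim\frac{qt^2}{6\gamma}.\qquad\square$$

*Proof of Theorem 3.4.* The extreme cases will be the binary symmetric channel and the erasure channel, as is familiar in information theory. The function $\Phi(e,x)=2e\,\mathcal I(1-x/e)$ is jointly convex, being the perspective of a convex function. It is strictly increasing in $e$ and strictly decreasing in $x$. Also

$$\Phi(e,x)\le H(e)-H(x),\tag{20}$$

with strict inequality for $x<e<1/2$. Indeed, both sides vanish at $x=e$, and the derivative in $x$ of the right side minus the left side is $H'(x/(2e))-H'(x)\le0$. In particular $\Phi(L,\delta)<\kappa<\Phi(1/2,\delta)$, so $\bar L$ exists and is unique.

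(a) We first show that $D_N^*\le\delta$. This is clear if $L_N^*\le\delta$. Otherwise, let $g^*$ be the Bayes rule for a best direction, with values $\pm1$. The sign $X=Yg^*(S)$ is negative with probability $L_N^*$. By Shannon's formula for a binary source [8, Theorem 10.3.1], one can generate from $X$ a sign $X'$ with

$$\mathsf P\{X'\ne X\}=\delta,\qquad I(X;X')=H(L_N^*)-H(\delta)\le\kappa .$$

For $Z=X'g^*(S)$ we have $I(J;Z\mid S)\le I(J,S;X')=I(X;X')$ and $1-\mathsf Ec_J(Z)=\mathsf P\{Z\ne Y\}=\delta$. Hence $D_N^*\le\delta$.

For an arbitrary direction $b$, put $e=(1-|m|)/2$ and $x=\min(e,(1-t)/2)$. Then $\mathsf Ee=L^*(b)$ and $\mathsf Ex=D(b,\kappa)$. By (3), (20), and Jensen's inequality,

$$\kappa\ge\mathsf E\big(H(e)-H(x)\big)\ge\Phi\big(L^*(b),D(b,\kappa)\big).$$

Theorem 3.1 gives $D(\hat b,\kappa)\le\delta+o_P(1)$. Assertion (a) follows from the continuity and monotonicity of $\Phi$.

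(b) Put $L_0=\max(L,\bar L-\varepsilon)$. Since $\kappa<2\bar L\ln2$, we can choose $L_2\in(L_0,\bar L)$ with $\kappa<2L_2\ln2$. The solution $\delta_2$ of $\Phi(L_2,\delta_2)=\kappa$ then lies in $(0,\delta)$. Choose $L_1<L$ so close to $L$ that $H(L_1)-\kappa=H(\delta_1)$ for some $\delta_1\in(\delta_2,L_1)$.

Consider the two odd $2\pi$-periodic functions that equal $1-2L_1$ and $\chi\{x<\pi(1-2L_2)\}$, respectively, on $(0,\pi)$. Let $F_1,F_2$ be their Fejér means. These are odd trigonometric polynomials with $\max|F_1|<1-2L_1$ and $|F_2|\le1$. Let $U$ be uniform on $(-\pi,\pi)$. Fix the degree so large that

$$\mathsf E|F_1(U)|>1-2L,\qquad \mathsf E|F_2(U)|<1-2L_0,\tag{21}$$

and that expression (4), computed for $m=F_2(U)$, is less than $\delta_1$. The last requirement can be met by Remark 3.1. Indeed, if $|m|\in\{0,1\}$ and $\mathsf P\{m=0\}=2L_2$, then (4) equals $\delta_2$.

Let $\varphi_d$ be the standard normal density on $\mathbf R^d$. For an integer $n$ to be fixed below, put

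$$h_{1,2}(x)=\varphi_d(x)\big(1\pm F_1(nx_1)\big)\big(1\pm F_2(nx_2)\big).$$

These are densities because the $F_i$ are odd. They are products of $\varphi_d$ and fixed bounded Lipschitz functions, so (ii) and (iii) hold uniformly in $d$.

Let $X$ be a standard normal vector. Write $\mathsf E_b$ for the conditional expectation given $b\cdot X=x$, and abbreviate $F_i(nX_i)$ to $F_i$. Then

$$u_{1,2}(b,x)=\varphi_1(x)\big(1+\mathsf E_bF_1F_2\pm\mathsf E_b(F_1+F_2)\big).$$

Consequently,

$$m=\frac{\mathsf E_bF_1+\mathsf E_bF_2}{1+\mathsf E_bF_1F_2},\qquad 1-2L^*(b)=\int\big|\mathsf E_b(F_1+F_2)\big|\,\varphi_1(x)\,dx .\tag{22}$$

The denominator is at least $2L_1$. For a frequency $k\in\mathbf Z^2\times\{0\}^{d-2}$,

$$\big|\mathsf E_be^{in\,k\cdot X}\big|=\exp\Big(-\frac{n^2}2\big(|k|^2-(k\cdot b)^2\big)\Big).$$

The frequencies of $F_i$ are nonzero and lie on the $i$th coordinate axis. The finitely many frequencies of $F_1F_2$ lie on neither axis. Choose $0<\alpha<\min(\varepsilon/2,\pi/4)$ so that each of the latter makes an angle of at least $2\alpha$ with both axes. Let $C_i$ be the set of directions that make an angle less than $\alpha$ with the $i$th axis. As $n\to\infty$, uniformly in $d$, $b$, and $x$,

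$$\mathsf E_bF_i\to0\ \text{ for }b\notin C_i,\qquad \mathsf E_bF_1F_2\to0\ \text{ for }b\in C_1\cup C_2 .$$

Also $nX_i\bmod2\pi$ converges in law to the uniform distribution. For the $i$th coordinate vector $e_i$, the variable $S$ is standard normal and $m=F_i(nS)$. By (21), (22), and Remark 3.1, we can therefore fix $n$, independently of $d$, so that the following statements hold.

1. $|m|\le1-2L_1$ for all $b\notin C_2$.
2. $D(e_2,\kappa)<\delta_1$, and $D(e_2,\kappa)$ does not depend on $d$.
3. $L^*(e_1)<L$, while $L^*(b)>L_0$ for all $b\notin C_1$.

For $b\notin C_2$, the first statement and (3) give

$$\mathcal I(t)\le\kappa+\mathcal I(1-2L_1)=\mathcal I(1-2\delta_1).$$

Hence $D(b,\kappa)\ge\delta_1$ by (4). By the second statement and Theorem 3.1, $\hat b\in C_2$ with probability tending to one.

The third statement shows that $L_N^*<L$ and that every best direction $b^*$ lies in $C_1$. On the event $\hat b\in C_2$ we thus have $L^*(\hat b)>L_0\ge\bar L-\varepsilon$ and $|\hat b\cdot b^*|\le\sin2\alpha\le\varepsilon$. $\square$

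## 4. CONCLUDING REMARKS

Under conditions (i)–(vii), the classifier of [1] is consistent if and only if $\kappa=0$. For a bandwidth $N^{-\alpha}$ with $0<\alpha<1$, the critical dimension is therefore of order $N/\ln N$, and no choice of the probability kernel changes it.

Our lower bounds concern this procedure, not all classifiers. If $d=o(N)$, then the larger bandwidth $\max(d/N,N^{-1/2})$ gives $\kappa=0$ and restores consistency. We have not treated $\kappa=\infty$. We have also not found the limit of the true error above the entropy threshold of Theorem 3.3, where only the lower bound of Theorem 3.2 is available.
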